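\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Uniform Approximation of Rotation and Permutation Equivariant Maps through Central-Force Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation, by flow maps, of transformations of $n$ particles in $\R^d$ that commute with orthogonal transformations and with the relabelling of identical particles. The controls are central forces, depending on the distance of a particle from the origin or from another particle. This system idealizes a deep residual network without hidden channels. We prove that for $d\le 3$ its flows approximate every diffeomorphism equivariantly isotopic to the identity, uniformly on compact sets and with no configuration excluded. Uniform approximation of all continuous invariant functions and equivariant maps follows. The dimension bound is sharp: for $d\ge4$, no family of equivariant two-body interactions approximates all such diffeomorphisms of sixteen or more identical particles.
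\end{abstract}

\tableofcontents

\section{Introduction}

The energy of a molecule does not change when the molecule is rotated or when two identical atoms exchange labels. Networks for atomic systems usually enforce both symmetries in every layer, which leaves few simple layers to choose from. The simplest one moves the particles $x_1,\dots,x_n\in\R^d$ by central forces:
\begin{equation}\label{eq:ode}
\dot x_i=\xi_t(|x_i|^2)\,x_i+\sum_{j\ne i}\eta_t(|x_i-x_j|^2)\,(x_i-x_j).
\end{equation}
The pair term is the backflow of Feynman and Cohen \cite{FC}, and it drives the normalizing flows of K\"ohler, Klein and No\'e \cite{KKN}. Both terms are used in \cite{XZW}. The state of \eqref{eq:ode} consists of the positions alone, so all of its expressive power must come from composition.

Li, Lin and Shen \cite{LLS} showed that composition can compensate for symmetry constraints on the layers. For transitive groups of coordinate permutations, they gave conditions under which equivariant flows, followed by a terminal function, approximate all invariant functions in $L^p$. They pointed to continuous groups, rotations in particular, as a significant difficulty. Cheng, Lin, Shen and Li \cite{CLSL} treated arbitrary permutation groups, again in $L^p$. For compact groups, Agrachev and Letrouit \cite{AL} proved that generic equivariant vector fields interpolate finite data sets. They asked about the restricted class of pairwise interactions, and noted that their result concerns interpolation rather than approximation.

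For atomic systems the choice of norm matters. An $L^p$ theorem says nothing about a set of measure zero, and symmetric structures such as methane and benzene lie in such a set. This is also where simple architectures fail. Message passing on distances separates generic point clouds \cite{HAGD,SD}, but not all point clouds in $\R^3$ \cite{PC}. Known uniform results use additional features, such as tensors of high order \cite{DM}, features on pairs of points \cite{HAGD}, or hidden scalar and vector channels \cite{DADM}. They do not concern invertible maps of the original state space.

In this paper we determine the dimensions in which \eqref{eq:ode} is universal in the uniform norm. For $d\le3$ it approximates every smooth equivariant flow on every compact set, for any number of particles and species (Theorem~\ref{thm:main}). For $d\ge4$, two-body interactions obey a constraint that symmetry does not impose, and universality fails (Theorem~\ref{thm:four}). To the best of our knowledge, both statements are new.

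Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} presents the main results and their applications, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

We use the following notation.
\begin{enumerate}
\item A \emph{configuration} is a matrix $x\in M:=\R^{n\times d}$. Its rows $x_i$ are the positions of the particles, and $|x|$ is its Frobenius norm.
\item For a vector field $Y$, we write $e^{tY}$ for its flow and $Ys$ for the derivative of a function $s$ along $Y$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$.
\item For square matrices, $\sym B=\frac12(B+B^T)$ and $A\bullet B=\frac12(AB+BA)$.
\end{enumerate}

\subsection{Dynamical Hypothesis Spaces}

A \emph{control family} is a set $\cF=-\cF$ of locally Lipschitz vector fields on $M$ whose flows exist for all time.

\begin{definition}[Attainable set]
The attainable set of $\cF$ is
\[
\cA_\cF=\{e^{t_1f_1}\circ\cdots\circ e^{t_kf_k}: f_j\in\cF,\ t_j\ge0,\ k\ge1\}.
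\]
A locally Lipschitz field $Y$ is \emph{realizable} by $\cF$ if, whenever $t\in\R$ and $e^{tY}$ is defined on a compact set $K$, this map is a uniform limit on $K$ of elements of $\cA_\cF$.
\end{definition}

The next result collects standard consequences of splitting formulas and Gronwall's inequality.

\begin{proposition}[see {\cite[Section 3.1]{CT}}]\label{prop:closure}
The realizable fields form a vector space containing $\cF$. This space contains the bracket of any two smooth members, and every locally Lipschitz field that is a locally uniform limit of members. A finite composition of flows of realizable fields, defined on a compact set $K$, is a uniform limit on $K$ of elements of $\cA_\cF$.
\end{proposition}

\subsection{Group Theory Notation}

Fix a partition of $\{1,\dots,n\}$ into \emph{species}, and let $\Pi$ be the group of permutations preserving each species. The group $G=O(d)\times\Pi$ acts on $M$, and invariance and equivariance always refer to $G$. Two configurations lie in one $O(d)$ orbit exactly when they have the same Gram matrix $xx^T$.

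\paragraph{Stabilizers.} Let $M_x\subset M$ be the space of vectors fixed by the stabilizer of $x$ in $G$. Every equivariant field satisfies $Y(x)\in M_x$. Conversely, each $v\in M_x$ is the value at $x$ of a smooth, compactly supported equivariant field. To see this, set $Y(gx)=gv$ on the orbit, extend smoothly and average over $G$.

\paragraph{Slots and Types.} A \emph{slot} $a$ is either an index $i$ or a pair $\{i,j\}$ of distinct indices. Let $e_a\in\R^n$ be $e_i$ or $e_i-e_j$, respectively. The \emph{value} of the slot is $s_a(x)=|x^Te_a|^2$, that is, $|x_i|^2$ or $|x_i-x_j|^2$. The \emph{type} of a slot is its $\Pi$ orbit.

\subsection{Universal Approximation Property under Equivariance}

A composition of equivariant flows is invertible and can be deformed equivariantly to the identity. We take all smooth maps of this kind as targets.

\begin{definition}[Uniform UAP]
An equivariant control family $\cF$ has the \emph{uniform universal approximation property} (uniform UAP) if the following holds. For every smooth isotopy $(\Phi_t)_{0\le t\le1}$ of equivariant diffeomorphisms of $M$ with $\Phi_0=\mathrm{id}$, every compact $K\subset M$ and every $\varepsilon>0$, there is $\varphi\in\cA_\cF$ with
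\[
\sup_{x\in K}|\varphi(x)-\Phi_1(x)|<\varepsilon .
\]
\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Uniform Approximation of Equivariant Maps by Flows}

For a type $\tau$ and a function $\psi:\R\to\R$, define the central force
\[
f_{\tau,\psi}(x)=\sum_{a\in\tau}\psi(s_a(x))\,e_ae_a^Tx .
\]
With one species there are two types, and they give the two terms of \eqref{eq:ode}. Let $\sigma$ be a bounded, nonconstant Lipschitz function, such as $\tanh$ or a clipped ReLU. Define
\[
\cF_\sigma=\{f_{\tau,\psi}:\ \tau\text{ a type},\ \psi=v\,\sigma(w\,\cdot+b),\ v,w,b\in\R\}.
\]

\begin{theorem}\label{thm:main}
Let $d\le3$. For every $n$ and every partition into species, $\cF_\sigma$ has the uniform UAP.
\end{theorem}

In higher dimensions the conclusion fails even for a much larger family. For identical particles, a \emph{two-body field} is a field of the form
\[
f(x)_i=k_0(x_i)+\sum_{j\ne i}k(x_i,x_j),
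\]
where $k_0$ and $k$ are locally Lipschitz and $O(d)$ equivariant.

\begin{theorem}\label{thm:four}
Let $d\ge4$, and let there be $n\ge16$ identical particles. Then no control family of two-body fields has the uniform UAP.
\end{theorem}

\begin{remark}
Both terms of \eqref{eq:ode} are needed in Theorem~\ref{thm:main}. The first alone keeps each particle on its ray. The second alone fails even among centered configurations, because of Lagrange's equilateral solution of the three-body problem. Indeed, place four identical particles at the vertices of an equilateral triangle, two of them at the same vertex, with center of mass $0$. All nonzero distances are equal, so every pair force is a multiple of $x$ and the triangle stays equilateral. An equivariant isotopy can make it merely isosceles. We do not decide whether pair forces alone suffice when all collisions are excluded.
\end{remark}

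\subsection{Temporal Discretization}

The forward Euler scheme for a field in $\cF_\sigma$ is equivariant and converges uniformly on compact sets. Hence, as in \cite[Section 3.2]{LLS}, Theorem~\ref{thm:main} and the corollaries below also hold for finite compositions of the residual layers $x\mapsto x+f(x)$, $f\in\cF_\sigma$. Each such layer has three real parameters.

\subsection{Applications}

\subsubsection{Invertible Equivariant Architectures}

One linear output layer removes the isotopy assumption.

\begin{corollary}
Let $d\le3$. For every smooth equivariant diffeomorphism $\Phi$ of $M$, there is an invertible equivariant linear map $A$ such that $\Phi$ is a locally uniform limit of maps $A\circ\varphi$ with $\varphi\in\cA_{\cF_\sigma}$.
\end{corollary}

\begin{proof}
Since $-I\in O(d)$, we have $\Phi(0)=0$. Put $A=D\Phi(0)$. The maps $\Phi_t(x)=A^{-1}\Phi(tx)/t$ form a smooth equivariant isotopy starting at the identity, and Theorem~\ref{thm:main} applies.
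\end{proof}

\subsubsection{Invariant Functions and Equivariant Maps}

One skip connection from the input to the output gives arbitrary continuous targets.

\begin{corollary}
Let $d\le3$, let $K\subset M$ be compact and let $\varepsilon>0$.
\begin{enumerate}
\item For every continuous equivariant $F:M\to M$, there are $\varphi\in\cA_{\cF_\sigma}$ and $\lambda>0$ such that $|F(x)-\lambda(\varphi(x)-x)|<\varepsilon$ on $K$.
\item For every continuous invariant $F:M\to\R$, there are $\varphi\in\cA_{\cF_\sigma}$ and $\lambda>0$ such that $\big|F(x)-F(0)-\lambda(|\varphi(x)|^2-|x|^2)\big|<\varepsilon$ on $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, approximate $F$ on $K$ by a smooth, compactly supported equivariant field $Y$. Then $(e^{tY}-\mathrm{id})/t\to Y$ uniformly as $t\to0$. Fix a small $t>0$, put $\lambda=1/t$ and approximate $e^{tY}$ by Theorem~\ref{thm:main}.

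For the second part, approximate $F-F(0)$ on $K$ by a smooth, compactly supported invariant function $\tilde F$ that vanishes near $0$. The field $Y=\tilde F(x)x/(2|x|^2)$ satisfies $Y|x|^2=\tilde F$, and the same argument applies.
\end{proof}

If the target also respects translations, apply the network to the centered configuration and, in the equivariant case, add the center of mass back. The resulting approximant respects all Euclidean motions exactly.

\section{Technical Details}\label{sec:proofs}

\subsection{Proof Outline}

A central force treats two slots differently only if their types or values differ. We therefore first break as many equalities between values as possible, following the idea of the perturbation lemma in \cite{LLS}. A configuration whose remaining equalities cannot be broken is called stable.

The main step shows that, for $d\le3$, the motion of a stable configuration is restricted only by its symmetries (Theorem~\ref{thm:rigid}). The Gram matrices reachable from it span a Jordan algebra. The Peirce decomposition \cite{JNW} of this algebra attaches an orthonormal frame to each particle, and the symmetries are constructed from these frames. One case requires Leech's classification of balanced configurations on the sphere \cite{Leech}.

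This lets us match a target field at finitely many configurations. To pass to compact sets, we combine brackets so that they act as multiplication operators, which makes partitions of unity available. Finding a module over functions inside a Lie algebra of vector fields is a familiar strategy \cite{KK}, and our combination of brackets resembles the differentiators of \cite{BF}.

\subsection{Approximation Framework}

Let $\cF^\infty$ consist of the fields $f_{\tau,\psi}$ with $\psi\in C_c^\infty(0,\infty)$. Its attainable set $\cA$ is a group of smooth equivariant diffeomorphisms. Let $\cL$ be the Lie algebra generated by the push-forwards $\varphi_*f$, where $\varphi\in\cA$ and $f\in\cF^\infty$. By Proposition~\ref{prop:closure}, each element of $\cL$ is realizable by $\cF^\infty$. In particular, its local flow preserves every closed $\cA$ invariant set.

\begin{definition}[Colors]
Let $X=(x^1,\dots,x^p)$ be a tuple of configurations. A slot of $x^\nu$ is \emph{null} if its value is zero. Otherwise, its \emph{color} is the pair formed by its type and its value. We write $N(X)$ for the number of distinct colors in the tuple. For a color $c$, define the block diagonal matrices
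\[
L_c=\bigoplus_\nu L_c^\nu,\qquad
L_c^\nu=\sum_{a\text{ of color }c\text{ in }x^\nu}e_ae_a^T,\qquad
\Gamma=\bigoplus_\nu x^\nu(x^\nu)^T .
\]
\end{definition}

Choose $\psi$ equal to $1$ near the value of $c$ and to $0$ near all other values. This gives a field
\begin{equation}\label{eq:local}
f_c\in\cF^\infty\quad\text{with}\quad f_c(y)=L_c^\nu y\quad\text{for $y$ near $x^\nu$},\quad \nu=1,\dots,p .
\end{equation}

\begin{definition}[Stability]
Let $\cQ$ be the smallest linear space that contains $\Gamma$ and is closed under all maps $Q\mapsto L_c\bullet Q$. The tuple $X$ is \emph{stable} if, for every $Q=\bigoplus Q^\nu\in\cQ$, the number $e_a^TQ^\nu e_a$ vanishes when $a$ is null in $x^\nu$, and otherwise depends only on the color of $a$ in $x^\nu$.
\end{definition}

A subtuple of a stable tuple is stable, and $(x,x)$ is stable whenever $x$ is.

\begin{lemma}[Perturbation Lemma]\label{lem:perturb}
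If $N(\varphi(X))\le N(X)$ for all $\varphi\in\cA$, then $X$ is stable.
\end{lemma}

\begin{proof}
Let $g=e^{t_1L_{c_1}}\cdots e^{t_mL_{c_m}}$ with all $t_j$ small. By \eqref{eq:local}, $gX=\varphi(X)$ for some $\varphi\in\cA$. Distinct colors remain distinct and their values stay away from zero. Since the number of colors cannot increase, equal colors remain equal and null slots remain null. The Gram matrices of $gX$ are the blocks of $g\Gamma g^T$. Applying $\partial_{t_1}\cdots\partial_{t_m}$ at $0$ gives the required property for $L_{c_1}\bullet(\cdots(L_{c_m}\bullet\Gamma))$, and these matrices span $\cQ$.
\end{proof}

A particle at the origin is called \emph{central}. The other particles are grouped into \emph{shells} according to the color of their index, that is, according to species and radius. In a pair of configurations, shells of the same color are regarded as the same shell. A stable pair is \emph{matched} if each shell has equally many particles in both configurations.

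We state two results now and prove them in Section~\ref{sec:stable}.

\begin{lemma}[Shell Lemma]\label{lem:shell}
Let $(x^1,x^2)$ be stable.
\begin{enumerate}
\item A null pair consists of two central particles or of two particles of one shell. Each color of pairs is of one of two kinds. All pairs of a \emph{cross color} join two fixed distinct shells. All pairs of an \emph{inner color} join a particle of a fixed shell either to that shell or to a central particle.
\item For a noncentral particle $i$, let $k_c(i)$ and $z_c(i)$ count the noncentral and the central particles $j$ for which $\{i,j\}$ has color $c$. Then $k_c(i)+2z_c(i)$ depends only on $c$ and the shell of $i$.
\item If the pair is matched, then $k_c(i)$, $z_c(i)$ and the number $\mu(i)$ of particles at the position of $i$ depend on $i$ only through its shell.
\end{enumerate}
\end{lemma}

\begin{theorem}[Rigidity of stable configurations]\label{thm:rigid}
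Let $d\le3$.
\begin{enumerate}
\item[(a)] If $x$ is stable, then every vector of $M_x$ is a linear combination of the vectors $L_cx$ and $[L_c,L_{c'}]x$.
\item[(b)] If $(x^1,x^2)$ is stable and the two configurations have a common color, then $x^2\in Gx^1$.
\end{enumerate}
\end{theorem}

\begin{proposition}[Point matching]\label{prop:match}
Let $d\le3$, let $x^1,\dots,x^p$ lie in distinct $G$ orbits, and let $v^\nu\in M_{x^\nu}$. Then some $Y\in\cL$ satisfies $Y(x^\nu)=v^\nu$ for all $\nu$.
\end{proposition}

\begin{proof}
The statement is invariant under $\cA$, so we may assume that the tuple maximizes $N$ on its $\cA$ orbit. It is then stable. By Theorem~\ref{thm:rigid}(b), each color occurs in only one configuration, so $f_c$ vanishes near all the others. By Theorem~\ref{thm:rigid}(a), a linear combination of the fields $f_c$ and $[f_c,f_{c'}]$ takes the required values.
\end{proof}

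\subsection{Uniform Approximation under Symmetry using Compositions}

\begin{theorem}\label{thm:dense}
For $d\le3$, every continuous equivariant vector field on $M$ is a locally uniform limit of elements of $\cL$.
\end{theorem}

\begin{proof}
Define
\[
Z_k=\{x\in M: N(\varphi(x))\le k\text{ for all }\varphi\in\cA\}.
\]
These sets are invariant under $G$ and $\cA$, and they are closed because $N$ is lower semicontinuous. We have $Z_0=\{0\}$, and $Z_k=M$ for large $k$.

Fix $k\ge1$. Let $\cL_k$ be the closure of $\cL|_{Z_k}$ under locally uniform convergence. Let $\cN_k$ be the space of $Y\in\cL_k$ such that $\chi Y\in\cL_k$ for every continuous invariant function $\chi$. Put $D(x)=\{Y(x):Y\in\cN_k\}$. Push-forward by $\varphi\in\cA$ preserves $\cN_k$, so the differential of $\varphi$ maps $D(x)$ onto $D(\varphi(x))$. We claim that
\begin{equation}\label{eq:claim}
D(x)=M_x\qquad\text{for all }x\in Z_k\setminus Z_{k-1}.
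\end{equation}

\paragraph{Step 1.} Call $x\in Z_k$ \emph{good} if $N(x)=k$ and the graph on its colors, with an edge $cc'$ whenever $\langle L_cx,L_{c'}x\rangle\ne0$, is connected. A point of $Z_k$ with $k$ colors is stable by Lemma~\ref{lem:perturb}, and nearby points of $Z_k$ have the same partition of slots into colors. So the good points are open in $Z_k$.

Every point of $Z_k\setminus Z_{k-1}$ can be moved by $\cA$ to a good point. Indeed, first move it to a point $x$ with $k$ colors. Let $C$ be a shell and $c$ a color of pairs meeting $C$. Then $\langle L_Cx,L_cx\rangle$ is the sum of $\langle x_i,x_i-x_j\rangle$ over $i\in C$ and $\{i,j\}$ of color $c$. For an inner color, all terms are positive. For a cross color, all terms are equal, and they are nonzero after a generic small rescaling of the shells. Such a rescaling is attainable by \eqref{eq:local}. Since any two shells are joined by a cross color, the graph is then connected.

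\paragraph{Step 2.} Let $x$ be good, with colors $c_1,\dots,c_k$ of types $\tau_1,\dots,\tau_k$. Choose open intervals $I_l$ around their values, with compact closures in $(0,\infty)$, and disjoint for colors of equal type. Let $U$ be the set of $y\in Z_k$ that have, for every $l$, a slot of type $\tau_l$ with value in $I_l$. This set is invariant and open in $Z_k$.

Each $y\in U$ has exactly $k$ colors, with values $t_l(y)\in I_l$. Let $V_l(y)=L_cy$, where $c$ is the $l$-th color of $y$. The partition of the slots is locally constant on $U$, so $t_l$ and $V_l$ are locally restrictions of polynomials. The map
\[
\mathbf t=(t_1,\dots,t_k):U\to I_1\times\cdots\times I_k
\]
is proper, since $Z_k$ is closed and $U$ is bounded. Each fiber is a finite union of orbits, because it allows only finitely many Gram matrices.

Fix $l$ and abbreviate $t=t_l$, $V=V_l$ and $f_\psi=f_{\tau_l,\psi}$. For $\psi\in C_c^\infty(I_l)$ we have $f_\psi=\psi(t)V$ on $U$. Flows of fields in $\cL$ preserve $Z_k$, so their brackets on $U$ can be computed from their restrictions to $U$. For $\psi,\zeta\in C_c^\infty(I_l)$ and $Y\in\cL$, the Leibniz rule gives
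\[
[f_\psi,[f_\zeta,Y]]=(\psi'\zeta'-\psi\zeta'')\,(Vt)(Yt)\,V+\psi\zeta\,Y_0+\psi'\zeta\,Y_1+\psi\zeta'\,Y_2\quad\text{on }U,
\]
where $Y_0,Y_1,Y_2$ do not depend on $\psi$ and $\zeta$. Take $\zeta=1$ on the support of $\psi$, and define $T_{l,\psi}:\cL\to\cL$ by
\[
T_{l,\psi}Y=-\tfrac14\big([f_{t^2\psi},[f_\zeta,Y]]-2[f_{t\psi},[f_{t\zeta},Y]]+[f_\psi,[f_{t^2\zeta},Y]]\big).
\]
Here $t\psi$ denotes the function $t\mapsto t\psi(t)$, and similarly for the other subscripts. In this combination the terms with $Y_0,Y_1,Y_2$ cancel, while $\psi'\zeta'$ and $\psi\zeta''$ become $-2\psi\zeta$ and $2\psi\zeta$. Hence
\[
T_{l,\psi}Y=\psi(t_l)\,(V_lt_l)(Yt_l)\,V_l\quad\text{on }U .
\]
Moreover, $T_{l,\psi}$ does not enlarge supports, and $T_{l,\psi}Y$ vanishes near any configuration that has no slot of type $\tau_l$ with value in $I_l$.

Now take a walk $l_1,\dots,l_m$ in the graph of $x$ that starts at any prescribed color and visits all colors. The field $T_{l_1,\psi_1}\cdots T_{l_m,\psi_m}Y$ vanishes on $Z_k\setminus U$. On $U$ it equals
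\[
\prod_{j=1}^m\psi_j(t_{l_j})\cdot\omega\,(Yt_{l_m})\,V_{l_1},
\qquad
\omega=\prod_{j=1}^m(V_{l_j}t_{l_j})\prod_{j=1}^{m-1}(V_{l_{j+1}}t_{l_j}).
\]
The sum of the values of the slots of color $l$ has gradient $2V_l$. Thus $V_{l'}t_l$ is a positive multiple of $\langle V_{l'},V_l\rangle$. Also $V_l(x)\ne0$, because $\langle V_l(x),x\rangle>0$. It follows that $\omega(x)\ne0$. Approximating by sums of products of functions of one variable, we obtain
\begin{equation}\label{eq:module}
\theta(\mathbf t)\,\omega\,(Yt_{l_m})\,V_{l_1}\in\cL_k
\qquad\text{for all }\theta\in C_c(I_1\times\cdots\times I_k),\ Y\in\cL,
\end{equation}
where the field is extended by zero outside $U$.

\paragraph{Step 3.} Let $\chi$ be a continuous invariant function with compact support in $\{y\in U:\omega(y)\ne0\}$. A fiber of $\mathbf t$ has finitely many orbits. At each of its points $y$, the vector $y$ lies in $M_y$, and the derivative of $t_{l_m}$ along it is $2t_{l_m}\neq0$. So Proposition~\ref{prop:match} gives $Y\in\cL$ with $\omega\,Yt_{l_m}=\chi$ on that fiber. By properness, $|\omega\,Yt_{l_m}-\chi|<\varepsilon$ on all nearby fibers.

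Cover $\mathbf t(\operatorname{supp}\chi)$ by finitely many such neighborhoods. Choose subordinate functions $\theta_j\ge0$ whose sum is at most $1$ and equals $1$ on $\mathbf t(\operatorname{supp}\chi)$. The sum of the corresponding fields \eqref{eq:module} differs from $\chi V_{l_1}$ by at most $\varepsilon\sup_U|V_{l_1}|$. Hence $\chi V_{l_1}\in\cL_k$ for all such $\chi$, and therefore $\chi V_{l_1}\in\cN_k$. This proves that $L_cx\in D(x)$ for every good $x$ and every color $c$ of $x$.

Apply this at the good point $e^{sL_c}x$, with $s$ small, and pull back by the flow of $f_c$. We get $e^{-sL_c}L_{c'}e^{sL_c}x\in D(x)$. Differentiating at $s=0$ gives $[L_c,L_{c'}]x\in D(x)$. By Theorem~\ref{thm:rigid}(a), $D(x)=M_x$ at good points, and Step 1 yields \eqref{eq:claim}.

\paragraph{Step 4.} Let $Y$ be continuous and equivariant, let $K$ be a closed ball about $0$, and let $\varepsilon>0$. We show by induction on $k$ that some element of $\cL$ differs from $Y$ by less than $\varepsilon$ on $K\cap Z_k$. This holds for $k=0$, since $Y(0)=0$.

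In the inductive step we may subtract an element of $\cL$ and assume $|Y|<\varepsilon$ on $K\cap Z_{k-1}$. For each $x\in K\cap Z_k$ there is $Y_x\in\cN_k$ with $|Y_x(x)-Y(x)|<\varepsilon$: take zero if $x\in Z_{k-1}$, and use \eqref{eq:claim} otherwise. The inequality persists on an invariant neighborhood of $x$. An invariant partition of unity combines finitely many $Y_x$ into an element of $\cL_k$ with error less than $\varepsilon$ on $K\cap Z_k$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\sigma$ is continuous and not a polynomial, the functions $\sigma(w\,\cdot+b)$ span a dense subspace of $C(\R)$ in the locally uniform topology \cite{LLPS}. By Proposition~\ref{prop:closure}, the fields of $\cF^\infty$, and hence those of $\cL$, are realizable by $\cF_\sigma$. By Theorem~\ref{thm:dense}, so is every smooth equivariant field. An equivariant isotopy is the flow of a smooth time-dependent equivariant field. Freezing this field on short time intervals approximates $\Phi_1$ on $K$ by a composition of flows of realizable fields.
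\end{proof}

\subsection{Results on Stable Configurations}\label{sec:stable}

We first state two more lemmas and deduce Theorem~\ref{thm:rigid} from them. In both lemmas, $d\le3$ and $(x^1,x^2)$ is a matched pair of nonzero configurations.

\begin{lemma}[Frame Lemma]\label{lem:frame}
There is a Euclidean space $R=\bigoplus_\kappa R_\kappa$ of dimension at most $3$, and for each noncentral particle $i$ a matrix $F_i$ with orthonormal columns in $R$, called its \emph{frame}, with the properties below. The summands $R_\kappa$ are called \emph{classes}. A class is either \emph{real} or \emph{complex}, and a complex class is a plane with a fixed quarter turn $J$. Let $N_i$ be the span of $F_i$, and put $N_i=0$ for a central particle.
\begin{enumerate}
\item[(F0)] All frames of a shell have the same number of columns. As $i$ runs through the shell in either configuration, a given column stays in one class and spans it. Every class occurs. If a frame meets a complex class, its columns there form a pair $u,Ju$.
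\item[(F1)] Let $i\in C$ and $j\in C'$ belong to one configuration. The color of $\{i,j\}$ determines, and is determined by, $F_i^TF_j$ if $C\ne C'$, and $\sym(F_i^TF_j)$ if $C=C'$. The rule is the same in both configurations. Two particles of one shell coincide exactly when their frames agree.
\item[(F2)] Fix a particle $i$, a shell $C'$ and a color $c$. Sum over those $j\in C'$ for which $\{i,j\}$ has color $c$. Then the columns of $\sum_jF_j$ lie in $N_i$. If $i\in C'$, then $\sum_jF_i^TF_j$ is symmetric.
\item[(F3)] The span of the rows of $x=x^1$ can be identified with an orthogonal sum of copies of classes so that the following holds. Call $v\in M$ \emph{framed} if its rows lie in this span, vanish at central particles, and have components in each copy that are, on each shell, constant linear combinations of the columns of $F_i$. Then $x$ is framed, and every framed vector is a linear combination of the $L_cx$ and $[L_c,L_{c'}]x$.
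\end{enumerate}
\end{lemma}

Let $O_R$ be the product of the groups $O(R_\kappa)$ over real classes and $SO(R_\kappa)$ over complex classes. By (F0), any two frames of one shell differ by an element of $O_R$. Let $H\le O_R$ be the subgroup that preserves the set of frames of each shell of $x^1$. Let $H_i\le H$ be the stabilizer of $F_i$, with $H_i=H$ for central $i$.

\begin{lemma}[Symmetry Lemma]\label{lem:sym}\leavevmode
\begin{enumerate}
\item[(i)] Some $h\in O_R$ maps the frames of each shell of $x^1$ onto those of the same shell of $x^2$.
\item[(ii)] $H$ is transitive on the frames of each shell of $x^1$.
\item[(iii)] For each particle $i$ of $x^1$, every vector of $R$ fixed by $H_i$ lies in $N_i$.
\item[(iv)] If $x^1$ has only one shell and $\sym(F_i^TF_j)=\frac12I$ for two of its particles, then $-F_i$ is also a frame of $x^1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
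(a) Since $M_0=0$, assume $x\ne0$ and apply the lemmas to $(x,x)$. Let $v\in M_x$. Its rows lie in the row span of $x$, because the orthogonal reflection in that span stabilizes $x$.

Multiplicities are constant on shells. So for each $h\in H$ there is $\pi\in\Pi$ that fixes the central particles, preserves shells and satisfies $F_{\pi(i)}=hF_i$. Among coincident noncentral particles, $\pi$ may be chosen freely. Let $h$ act on every copy of every class. Since $x$ is framed, $x_{\pi(i)}=hx_i$, and therefore $v_{\pi(i)}=hv_i$. By (iii), each component of $v_i$ lies in $N_i$. By (ii), its coefficients in the frame $F_i$ are constant on each shell. Thus $v$ is framed, and (F3) applies.

(b) Suppose first that the pair is matched. Multiplicities agree, so (i) gives a shell-preserving $\pi\in\Pi$ such that particle $\pi(i)$ of $x^2$ has frame $hF_i$. By (F1), $\pi$ preserves the values of all slots. Hence the Gram matrices agree after relabelling, and $x^2\in Gx^1$.

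It remains to show that the pair is matched. By Lemma~\ref{lem:shell}(1), the configurations have a common shell $C$. Suppose one of them has another shell $C'$. For $i\in C$, the size of $C'$ is the sum of $k_c(i)$ over the cross colors joining $C$ and $C'$. By Lemma~\ref{lem:shell}(2), this size is the same in both configurations. Exchanging $C$ and $C'$ gives the same for $C$, so the pair is matched.

Now suppose $C$ is the only shell, and that $x^2$ has $\delta>0$ more particles in $C$ than $x^1$. Then $x^1$ has $\delta$ more central particles of the species of $C$. Let $c_0$ be the color joining these particles to $C$. By Lemma~\ref{lem:shell}(2), $k_{c_0}$ is larger by $2\delta$ in $x^2$ than in $x^1$, and all other $k_c$ agree. Since the size of the shell is $\mu+\sum_ck_c$, the multiplicities satisfy $\mu^2=\mu^1-\delta$.

Take $i,j\in C$ in $x^2$ with $\{i,j\}$ of color $c_0$. In $x^1$ this color joins $C$ to the origin, so stability gives $Q^2_{ij}=\frac12Q^2_{ii}$ for all $Q\in\cQ$. For the frames of the matched pair $(x^2,x^2)$, this says that $\sym(F_i^TF_j)=\frac12I$; see \eqref{eq:basis} below. By (iv), the shell of $x^2$ contains two antipodal particles. Their color $c_1\ne c_0$ has $k_{c_1}=\mu^2>0$ in $x^2$. It therefore also joins antipodal particles in $x^1$, where $k_{c_1}=\mu^1$. This contradicts $\mu^1\ne\mu^2$.
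\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:shell}: Shell Lemma}

\begin{proof}
We have $e^{tL}Qe^{tL}=\exp(2tL\bullet{})Q$. Hence $\cQ$ is spanned by the positive semidefinite matrices $g\Gamma g^T$, where $g$ is a product of matrices $e^{tL_c}$. It follows that $Q^\nu e_a=0$ for every $Q\in\cQ$ and every null slot $a$ of $x^\nu$.

For a shell $C$, the matrix $L_C$ is the coordinate projection onto $C$, and
\[
\Gamma_C:=L_C\Gamma L_C=2L_C\bullet(L_C\bullet\Gamma)-L_C\bullet\Gamma\in\cQ .
\]
Let $q$ be the squared radius of $C$, and let $a$ be a pair. Then $e_a^T\Gamma_Ce_a$ equals $0$, $q$ or $s_a$ according as $a$ contains zero, one or two particles of $C$. By stability, a null pair cannot contain exactly one particle of $C$, and the color of a pair determines which shells it meets. This proves (1).

For $i\in C$, the $i$-th diagonal entry of $L_c\bullet\Gamma_C$ is independent of $i$, by stability. For a cross color it equals $k_c(i)q$. For an inner color of value $s$ it equals $k_c(i)s/2+z_c(i)q$, and $s=q$ whenever $z_c(i)\ne0$. This proves (2).

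In a matched pair, both configurations have equally many central particles of each species. So $z_c$ depends only on the shell. The same then holds for $k_c$, and for $\mu$, which is the size of the shell minus the sum of $k_c$ over its inner colors.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:frame}: Frame Lemma}

\begin{proof}
\textbf{Step 1.} We show that $\cQ$ is a Jordan algebra. Let $W=W^1\oplus W^2$ be the sum of the ranges of the matrices $g\Gamma g^T$. It is invariant under every $L_c$. Its vectors vanish at central particles and agree at coincident ones. We regard the elements of $\cQ$ as operators on $W$.

For a color $c$ of pairs, let $A_c$ be its adjacency matrix on the noncentral particles. By Lemma~\ref{lem:shell}(3), $L_c+A_c$ acts on $W$ as a linear combination of the shell projections $L_C$. So $A_c|_W$ lies in the span $\mathcal S$ of all the $L_c|_W$.

Let $Q\in\cQ$, and let $i,j$ be noncentral. By stability and Lemma~\ref{lem:shell}(1), $Q_{ij}$ is determined by the color of $\{i,j\}$, or by the shell if the two positions coincide. The coincidence matrix of a shell $C$ acts on $W$ as $\mu L_C$. Thus $\cQ\subset\mathcal S$, and so $\cQ\bullet\cQ\subset\cQ$. The space $\cQ$ contains an element that is positive definite on $W$, and all its positive powers, hence also $I_W$. It follows that $\mathcal S=\mathcal S\bullet I_W\subset\cQ$. So $\cQ=\mathcal S$, and $\cQ$ contains the spectral projections of its elements.

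Finally, the two blocks of any $Q\in\cQ$ have equal trace, because the pair is matched. Applied to $Q\bullet Q$, this shows that either block determines $Q$.

\medskip\noindent\textbf{Step 2.} Write each $L_C|_W$ as an orthogonal sum of minimal projections $E_\alpha\in\cQ$, with ranges $W_\alpha$. The matrices $E_\alpha QE_\alpha$ lie in $\cQ$, so minimality gives $E_\alpha\cQ E_\alpha=\R E_\alpha$.

For $\alpha\ne\beta$, put $\cB_{\alpha\beta}=E_\alpha\cQ E_\beta$. If $B=E_\alpha QE_\beta$, then $B+B^T=4E_\alpha\bullet(E_\beta\bullet Q)\in\cQ$. Squaring shows that $BB^T\in\R E_\alpha$ and $B^TB\in\R E_\beta$. So every nonzero $B\in\cB_{\alpha\beta}$ is a multiple of an isometry from $W_\beta$ onto $W_\alpha$. Taking Jordan products gives $\cB_{\alpha\beta}\cB_{\beta\gamma}\subset\cB_{\alpha\gamma}$ for distinct indices.

Hence the relation ``$\alpha=\beta$ or $\cB_{\alpha\beta}\ne0$'' is an equivalence relation. In an equivalence class $\kappa$ of size $m_\kappa$, all the $E_\alpha$ have the same rank $r_\kappa$ in each configuration. Put $R_\kappa=\R^{r_\kappa}$. The algebra $\cQ$ is block diagonal over the classes. The block of $\Gamma$ in each class is nonzero, since otherwise all of $\cQ$ would vanish there. It is positive semidefinite, so some $E_\alpha\Gamma E_\alpha$ in it is nonzero, and its rank in $x^1$ is at least $r_\kappa$. Therefore
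\[
\sum_\kappa r_\kappa\le\operatorname{rank}x^1\le3 .
\]

Fix an index $\alpha_0$ in each class, and identify the other $W_\alpha$ of the class with $W_{\alpha_0}$ by isometries in $\cB_{\alpha\alpha_0}$. Every $\cB_{\alpha\beta}$ of the class then contains $I$. Polarizing $BB^T\in\R I$ shows that $B+B^T$ is scalar, so these spaces are closed under transposition. By the product rule they are all equal.

If $r_\kappa$ is odd, each $B$ in this common space has a real eigenvalue $\lambda$. Then $B-\lambda I$ is a singular element of the space, so it is zero. If $r_\kappa=2$, the space is either $\R I$ or $\R I+\R J$ with $J^T=-J$ and $J^2=-I$. In the last case we call the class complex, and then $m_\kappa\ge2$. Thus on each class, $\cQ$ is the algebra of real symmetric $m_\kappa\times m_\kappa$ matrices tensored with $I$, or the algebra of complex Hermitian $m_\kappa\times m_\kappa$ matrices.

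\medskip\noindent\textbf{Step 3.} In each configuration, choose an orthonormal basis of $W_{\alpha_0}$ in which $J$, if present, is the standard quarter turn. Transport it to $W_\alpha$, and let $U_\alpha$ be the $n\times r_\kappa$ matrix of the resulting basis. Then $\cQ$ is spanned, by the same formulas in both configurations, by
\begin{equation}\label{eq:basis}
\sym(U_\alpha U_\beta^T)\quad\text{and, in complex classes,}\quad\sym(U_\alpha JU_\beta^T),
\end{equation}
where $\alpha,\beta$ belong to one class.

The rows $u_\alpha(i)\in R_\kappa$ of $U_\alpha$ vanish outside the shell of $\alpha$ and span $R_\kappa$. The diagonal entries of \eqref{eq:basis} are constant on shells, and the traces vanish when $\alpha\ne\beta$. Hence $|u_\alpha(i)|$ is constant on the shell. For distinct $\alpha,\beta$ of the same shell and class, $u_\alpha(i)$ and $u_\beta(i)$ are orthogonal and of equal length. In a complex class $u_\alpha(i)$ would also be orthogonal to $Ju_\beta(i)$, so a shell has at most one index there. Let $F_i$ consist of the normalized vectors $u_\alpha(i)$ belonging to the shell of $i$, together with the normalized $Ju_\alpha(i)$ in a complex class. This gives (F0).

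The $(i,j)$ entries of \eqref{eq:basis} carry the same information as $F_i^TF_j$ for distinct shells, and as $\sym(F_i^TF_j)$ within a shell. They are determined by the color of $\{i,j\}$. Conversely, they determine $\Gamma_{ij}$ and hence the color. Coincident particles have equal frames, and equal frames in one shell give $\Gamma_{ij}=\Gamma_{ii}$. This gives (F1).

Since $A_c|_W\in\cQ$, we have $A_cU_\beta=\sum_\alpha U_\alpha S_{\alpha\beta}$ with $S$ real symmetric or Hermitian. The $i$-th row of this identity is (F2) for noncentral $i$. For central $i$, use that the $i$-th row of $L_cU_\beta$ vanishes.

For (F3), write the block of $\Gamma$ in class $\kappa$ as $\xi\xi^*$, where $\xi$ is a real or complex $m_\kappa\times j_\kappa$ matrix of rank $j_\kappa$. The Gram matrix determines $x$ up to $O(d)$. So we may identify the row span of $x$ with the sum of $j_\kappa$ copies of each $R_\kappa$, in such a way that $x$ has coefficient matrix $\xi$ with respect to the $U_\alpha$. The framed vectors are obtained by replacing each $\xi$ with an arbitrary matrix $\eta$ of the same size and field.

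Since $\xi$ has full column rank, $\eta=A\xi$ for some $A$. In a real class, $\cQ+[\cQ,\cQ]$ contains all real $m_\kappa\times m_\kappa$ matrices. In a complex class it contains all traceless complex matrices. There $2j_\kappa\le3$, so $j_\kappa=1<m_\kappa$, and $A$ can be chosen traceless. Since $\cQ=\mathcal S$, (F3) follows.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:sym}: Symmetry Lemma}

We use the following result, in the formulation of \cite[Section 1]{CEKS}.

\begin{theorem}[Leech \cite{Leech}]\label{thm:leech}
Let $P\subset S^2$ be finite. Suppose that for every $p\in P$ and every angle, the sum of the points of $P$ at that angle from $p$ is a multiple of $p$. Then the stabilizer of each $p\in P$ in the isometry group of $P$ fixes only the multiples of $p$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
\textbf{Case 1: the frames of some shell $C$ span subspaces of codimension at most one in $R$.}
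Fix $i\in C$. Let $\rho\in O_R$ be the reflection in $N_i$, or the identity if $N_i=R$. Let $c$ be a color joining $i$ to a shell $C'$. Call $F$ a \emph{candidate} if it lies in the $O_R$ orbit of the frames of $C'$ and has, relative to $F_i$, the data that (F1) assigns to $c$. We claim that every candidate is the frame of a particle of $C'$.

A candidate is described by $B=F_i^TF$ and the row vector $b$ of its components normal to $N_i$. We have $b^Tb=I-B^TB$, so $B$ determines $b$ up to sign. If $C'\ne C$, the candidates are therefore $F$ and $\rho F$. By (F2) the normal components sum to zero, so both occur.

Let $C'=C$, and write $B=S+K$ with $S=\sym B$ prescribed. The matrix $B$ is block diagonal over the classes, and at most one block has size greater than one. We check that $K$ is determined up to sign.
\begin{itemize}
\item A block of size three is orthogonal. Then $K^2=S^2-I$, and a skew $3\times3$ matrix is determined up to sign by its square.
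\item A block of size two has norm one, since two planes in a space of dimension at most three share a line. Write it as $S+aJ$, and let $S_0$ be the traceless part of $S$. Its norm is $\sqrt{(\tr S/2)^2+a^2}+\|S_0\|$, which determines $|a|$.
\end{itemize}
If $K=0$, argue as for $C'\ne C$. If $K\ne0$, then $B$ and $B^T$ occur equally often by (F2), which proves the claim when $b=0$.

Suppose $K\neq0$ and $b\ne0$. Then $B$ has size two, and the candidates are among $(B,\pm b)$ and $(B^T,\pm b')$, where $b'^Tb'=I-BB^T$. All positions in a shell have the same multiplicity. So either all four occur, or exactly one of each kind occurs. In the second event, (F2) forces $b'=\pm b$, and $B$ is normal. A nonsymmetric normal $2\times2$ matrix is a multiple of a rotation. Then $b^Tb=I-B^TB$ is scalar and has rank one, which is impossible. The claim follows.

By the claim and Lemma~\ref{lem:shell}(3), all frames of a configuration are determined by $F_i$, through an $O_R$ equivariant rule that is the same for every $i\in C$ in either configuration. So if $i,i'\in C$, any $h\in O_R$ with $hF_i=F_{i'}$ maps frames onto frames, shell by shell. This proves (i). It also shows that $H$ is transitive on $C$ and contains $\rho$, which gives (iii) for $i\in C$. Further, $H$ is transitive on the pairs of frames of any cross color at $C$. Any two particles of another shell are joined to $C$ by a common color, so (ii) follows.

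To finish (iii), let $j\notin C$, and let $v$ be fixed by $H_j$. We may assume that $v$ lies in one class $R_\kappa$ and that $v\perp N_j$. We must show $v=0$.

Suppose first that the frames of $C$ have a column $u(i)$ in $R_\kappa$. The group $H_j$ is transitive on the frames of the particles $i\in C$ joined to $j$ by a given color. So $\langle v,u(i)\rangle$ is constant over these particles, and by (F2) its sum is zero. Thus $v\perp u(i)$ for all $i\in C$, and $v=0$ by (F0). If there is no such column, then $R_\kappa=N_i^\perp$ is a line. Either this line lies in $N_j$, or $\rho\in H_j$. In both events $v=0$.

For (iv), no class can be a line, since the corresponding entry of $B$ would be $\pm1$. So there is only one class. The size of $B$ is not three, since an orthogonal $3\times3$ matrix has an eigenvalue $\pm1$. If the size is two, then $B=\frac12I+aJ$ has norm one and is a rotation by $\pm60^\circ$. If the size is one, then $R$ is a plane. In both events $F_j$ is $F_i$ turned by $60^\circ$ in a fixed plane, and by the claim both directions of turning occur at every particle. Three turns give $-F_i$.

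\medskip
If Case 1 does not apply, then $\dim R=3$ and every frame is a single vector.

\medskip\noindent\textbf{Case 2: there are several classes.}
Each class has dimension at most two, and each shell lies in one class. Apply Case 1 to the shells of each class separately. This gives (i) and (ii), and $H$ is the product of the resulting groups. A particle $j$ outside the class $\kappa$ satisfies $N_j\cap R_\kappa=0$, so (F2) holds for it in $R_\kappa$ just as for a central particle. The proof of (iii) is then unchanged. Statement (iv) does not arise, since there are several shells.

\medskip\noindent\textbf{Case 3: there is one class $R=\R^3$.}
Ignoring the constant multiplicities, each shell is a spanning subset of $S^2$. By Lemma~\ref{lem:shell}(3), (F1) and (F2), any two shells $P,P'$, possibly equal, satisfy the following.
\begin{itemize}
\item[(E)] The number of points of $P$ at a given angle from $y\in P'$ does not depend on $y$ or on the configuration.
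\item[(B)] The sum of these points is a multiple of $y$.
\end{itemize}

We first identify a single shell $P$. A \emph{pole} of a rotation group is a unit vector fixed by a nontrivial element. By Theorem~\ref{thm:leech}, the stabilizer of each point of $P$ contains a nontrivial rotation. So $P$ is a union of orbits of poles of its own finite rotation group. This group is not cyclic, since $P$ spans $\R^3$. If $P$ consists of poles of a dihedral group, it contains the two principal poles. By (E), only the angles $90^\circ$ and $180^\circ$ then occur, and $P$ is an octahedron.

For the remaining groups, the smallest angles in degrees are listed below. The last column refers to the pairs of orbits $(1,2)$, $(1,3)$ and $(2,3)$. We list one of the two tetrahedral orbits, since a union containing both has the larger octahedral group.
\begin{center}
\begin{tabular}{llll}
group & orbit sizes & within each orbit & between orbits\\\hline
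tetrahedral & $4,\ 6$ & $109.5,\ 90$ & $54.7$\\
octahedral & $6,\ 8,\ 12$ & $90,\ 70.5,\ 60$ & $54.7,\ 45,\ 35.3$\\
icosahedral & $12,\ 20,\ 30$ & $63.4,\ 41.8,\ 36$ & $37.4,\ 31.7,\ 20.9$
\end{tabular}
\end{center}
In every union of two or more orbits, the smallest angle occurs only between two orbits of different sizes. Counting these pairs from both sides contradicts (E). Hence $P$ is the vertex set of a Platonic solid, a cuboctahedron or an icosidodecahedron.

Next let $y$ belong to another shell $P'$. The vertices of $P$ nearest to $y$ form a vertex, an edge or a facet, and by (B), $y$ is the direction of its center. An edge of a cuboctahedron or icosidodecahedron is excluded. In that event the next nearest vertex is unique, namely the third vertex of the triangle on that edge, and this violates (B). So $y$ is a pole of the rotation group of $P$. The three orbits of poles lie at different angular distances from $P$. By (E), $P'$ is contained in one of these orbits.

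The icosahedron, dodecahedron and icosidodecahedron have smallest angles with cosines $1/\sqrt5$, $\sqrt5/3$ and $(1+\sqrt5)/4$. None of these angles occurs in any other of the seven solids. Since every shell lies in a pole orbit of every other shell, either all shells are among these three solids or none is. In the first event no proper inclusion is possible. Among the other four solids, a comparison of angles leaves only the inclusion of a tetrahedron in a cube. (A cuboctahedron contains no octahedron, since each vertex is orthogonal to only two others.)

Choose $P$ to be a tetrahedral shell if there is one, and any shell otherwise. No pole orbit of a tetrahedron is a cube, so every shell is a full orbit of poles of the rotation group of $P$. This gives (ii) and (iii). The numbers in (E) determine the shape of $P$ and the orbit occupied by each shell, which gives (i). Finally, only the cuboctahedron and the icosidodecahedron have an angle of $60^\circ$. Both are centrally symmetric, which gives (iv).
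\end{proof}

\subsection{The Obstruction in Dimension Four}

In Step 2 of the Frame Lemma, the bound $d\le3$ forced each nonzero space $\cB_{\alpha\beta}$ to be a copy of $\R$ or $\mathbb C$. In dimension four it can also be the space of imaginary quaternions. The following example realizes this possibility.

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Identify $\R^4\subset\R^d$ with the quaternions $\mathbb H$, and let $Q_8=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$. For $u,v\in\mathbb H$, let $x(u,v)$ be the labelled configuration with particles at $hu$ and $hv$ for $h\in Q_8$, and with the other $n-16$ particles at the origin. These configurations form a linear space $\Sigma$. It is the fixed space of the subgroup $G_0\le G$ generated by $O(d-4)$, the permutations of the last $n-16$ particles, and the left multiplications by $Q_8$ combined with the corresponding relabellings. So every equivariant flow preserves $\Sigma$.

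We claim that two-body flows preserve the closed cone
\[
\Sigma_0=\{x(u,v):\langle u,v\rangle=0\}.
\]
By $O(d)$ equivariance, $k_0(y)$ is a multiple of $y$, and $k(y,z)=\alpha y+\beta z$ with coefficients that can be chosen to depend only on $|y|$, $|z|$ and $\langle y,z\rangle$. Let $u\perp v$, and consider the velocity of the particle at $u$. The six particles $hu$ with $h\ne\pm1$ are orthogonal to $u$, so their terms $\beta z$ cancel in antipodal pairs. The same holds for the particles $\pm v$. Arguing likewise at $v$, we obtain
\[
\dot u=\lambda u+pv,\qquad \dot v=\lambda'v+p'u,
\]
with $\lambda,\lambda'$ real and $p,p'$ imaginary quaternions. Since $\langle pv,v\rangle=\langle p'u,u\rangle=0$, the derivative of $\langle u,v\rangle$ vanishes. Thus the field is tangent to the smooth hypersurface $\Sigma_0\setminus\{0\}$ of $\Sigma$. It is locally Lipschitz and vanishes at $0$, so the claim follows.

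It remains to find an equivariant isotopy that does not preserve $\Sigma_0$. Let $q=\mathbf i+2\mathbf j+3\mathbf k$ and $x^0=x(1,q)\in\Sigma_0$. An isometry of $\mathbb H$ that preserves the positions of $x^0$ preserves both $Q_8$ and $Q_8q$. After composition with a left multiplication by $Q_8$, it fixes $1$. The real parts of $\mathbf iq$, $\mathbf jq$ and $\mathbf kq$ are $-1$, $-2$ and $-3$, and each occurs only once in $Q_8q$. So the isometry fixes these three vectors, and it is the identity or the reflection in $q^\perp$. The reflection is excluded, because it sends $\mathbf i$ to $\mathbf i-q/7\notin Q_8$.

Hence the stabilizer of $x^0$ is $G_0$, and $M_{x^0}=\Sigma$. Choose a smooth, compactly supported equivariant field $Y$ with $Y(x^0)=x(0,1)$. The derivative of $\langle u,v\rangle$ along $Y$ at $x^0$ is $1$, so $e^{tY}(x^0)\notin\Sigma_0$ for small $t>0$. Every composition of two-body flows maps $x^0$ into the closed set $\Sigma_0$. Such compositions therefore cannot approximate $e^{tY}$, even at the single point $x^0$.
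\end{proof}

\end{document}
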